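\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\MVD}{\mathrm{MVD}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{center}
{\Large \textbf{Efficiency bounds for testing homogeneity of functional variables via maximum variance discrepancy}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} This paper compares two kernel tests for the equality of $k$ distributions on a Hilbert space, one based on the maximum variance discrepancy (MVD) and the other on the maximum mean discrepancy (MMD). For a class of infinitely divisible kernels that contains the Gaussian and Laplace kernels, we prove that the MVD bounds the MMD, with an explicit dimension-free constant, as soon as one distribution has at least three support points. We deduce that, for fixed level, power and sampling proportions, the MVD permutation test never needs more than a constant times the sample size needed by the MMD permutation test. This constant depends on the distributions only through a lower bound for one eigenvalue. For the Gaussian kernel and a fully supported distribution on an infinite-dimensional space, we determine exactly the least local efficiency in the limit of small levels, and we show that the largest local efficiency is infinite, whatever the bandwidth of the MMD test. The inequality is extended to the kernelized cumulant of degree $r$, for distributions with more than $r$ support points.

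\section{Introduction}\label{Intro}
Deciding whether several samples come from the same distribution is a basic task of statistics. Given $k\geqslant 2$ distributions $\PP_1,\cdots,\PP_k$ on a separable Hilbert space $\mathcal{X}$, the problem is to test
\[
\mathscr{H}_0\,:\,\PP_1=\cdots=\PP_k
\,\,\,\textrm{ against }\,\,\,
\mathscr{H}_1\,:\,\PP_j\neq\PP_\ell\,\textrm{ for some }(j,\ell).
\]
Kernel methods apply directly to such functional data. The maximum mean discrepancy (MMD) of \cite{gretton12} compares mean embeddings in a reproducing kernel Hilbert space (RKHS). It was studied for functional variables in \cite{wynne22}, and extended to $k$ populations in \cite{balogoun18} as the generalized MMD (GMMD). The maximum variance discrepancy (MVD) of \cite{makigusa} discards the means and compares the centred covariance operators; its $k$-sample version is the multiple MVD (MMVD) of \cite{balogoun24}. In the simulations of \cite{balogoun24,bonnier23,makigusa} the variance tests often match or outperform the mean tests. Their limiting distributions are known, but two questions remained. Does the MVD detect every difference that the MMD detects? The lack of validity conditions for it is pointed out in \cite{bonnier23}. And how many observations can be lost, or saved, by using it?

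The closest results do not settle these questions. It is shown in \cite{bonnier23} that the whole sequence of kernelized cumulants determines a distribution, but this sequence includes the mean. In \cite{santoro25}, the uncentred covariance operators of distinct non-atomic distributions on a locally compact space are shown to define mutually singular Gaussian measures. For the Gaussian kernel on $\mathbb{R}^d$, inclusions between RKHSs (see \cite{zhang11}) imply that the uncentred operators control the means, with a constant that deteriorates exponentially in $d$. For functional data this control is false (Example 2 below).

In this paper, we show that centring restores it. For the kernels described in Section 2, and all distributions $\PP$ and $\QQ$,
\begin{equation}\label{main}
\MVD(\PP,\QQ)\geqslant \tfrac12\,\sigma_3(\PP)^2\,\MMD(\PP,\QQ),
\end{equation}
where $\sigma_3(\PP)$ is an eigenvalue which is positive exactly when $\PP$ has at least three support points. This leads to a phenomenon of the kind found by Hodges and Lehmann \cite{hodges56} for the Wilcoxon and Student tests: when $\sigma_3$ is bounded below, the loss in sample size from using the variance test is bounded over all alternatives, whereas the gain can be arbitrarily large. In Section 2, we give the sharp form of \eqref{main} and its extension to higher cumulants. The two tests are compared in Section 3. Section 4 contains examples showing the limits of the inequality, and the proofs are given in Sections 5 to 7.

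\section{The variance discrepancy and the mean discrepancy}\label{sec2}
In this section, we define the constant that links the two discrepancies and we state the resulting inequalities. Norms of operators and tensors are Hilbert-Schmidt norms. We consider a kernel $K$, with RKHS $\mathcal{H}$, such that:

\bigskip

\noindent $(\mathscr{A}_1)$ : $K(x,y)=\exp\left(-\Vert\Psi(x)-\Psi(y)\Vert^2\right)$, where $\Psi$ is a continuous one-to-one map from $\mathcal{X}$ into a separable Hilbert space $\mathcal{E}$.

\bigskip

\noindent By \cite{schoenberg38}, these are the continuous kernels, equal to $1$ on the diagonal and valued in $]0,1[$ elsewhere, that are infinitely divisible, meaning that all their positive powers are positive definite. Examples are the Gaussian kernel $G_\gamma(x,y)=\exp(-\gamma\Vert x-y\Vert^2)$, the Laplace kernel $\exp(-\gamma\Vert x-y\Vert)$ and the kernels $(1+\gamma\Vert x-y\Vert^2)^{-a}$, with $a,\gamma>0$. Put $\phi_x=K(x,\cdot)$ and, for a finite signed measure $\mu$,
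\[
m_\mu=\int\phi_x\,d\mu(x),\qquad W_\mu=\int\phi_x\otimes\phi_x\,d\mu(x).
\]
The covariance operator of a distribution $\PP$ is $V_\PP=W_\PP-m_\PP\otimes m_\PP$, and
\[
\MMD(\PP,\QQ)=\Vert m_\PP-m_\QQ\Vert,\qquad \MVD(\PP,\QQ)=\Vert V_\PP-V_\QQ\Vert.
\]
A subscript indicates a kernel other than $K$; thus $\MMD_{K^2}(\PP,\QQ)=\Vert W_\PP-W_\QQ\Vert$. The Gaussian kernel on a separable Hilbert space is characteristic, that is, its MMD vanishes only if $\PP=\QQ$ (see \cite{wynne22,ziegel24}). So is $K$, since the continuous injection $\Psi$ maps Borel sets to Borel sets.

The comparison goes through the square root $L=K^{1/2}$ of the kernel. Let $\mathcal{L}$ be its RKHS and $\psi_x=L(x,\cdot)$. Since $\langle\psi_x\otimes\psi_x,\psi_y\otimes\psi_y\rangle=K(x,y)$, the map $\phi_x\mapsto\psi_x\otimes\psi_x$ extends to a linear isometry $h\mapsto[h]$ from $\mathcal{H}$ into the self-adjoint Hilbert-Schmidt operators on $\mathcal{L}$. The operator
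\[
S_\PP=[m_\PP]=\int\psi_x\otimes\psi_x\,d\PP(x)
\]
is nonnegative with trace $1$. We denote its eigenvalues by $\sigma_1(\PP)\geqslant\sigma_2(\PP)\geqslant\cdots$, and we put $t_r(\PP)=\sum_{i\geqslant r}\sigma_i(\PP)^2$. The closure of its range is the closed span of the $\psi_x$ for $x$ in the support of $\PP$, and these vectors are linearly independent. Hence $\sigma_r(\PP)>0$ if and only if $\PP$ has at least $r$ support points.

\begin{definition}\label{d1}
The comparison constant of $\PP$ is
\[
\kappa(\PP)=2\inf_{h\in\mathcal{H},\,\Vert h\Vert=1}\Big\{\Vert m_\PP\Vert^2+\langle h,m_\PP\rangle^2-2\,\big\Vert [h]S_\PP\big\Vert^2\Big\}.
\]
\end{definition}

\noindent This constant is optimal under the following assumption, which holds for instance when $K=G_\gamma$ and $\PP$ is the law in $\textrm{L}^2([0,1])$ of a Gaussian process with injective covariance operator:

\bigskip

\noindent $(\mathscr{A}_2)$ : $\mathcal{X}$ is infinite-dimensional, $K=G_\gamma$ for some $\gamma>0$, and the support of $\PP$ has nonempty interior.

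\begin{thm}\label{ineq}
Let $(\mathscr{A}_1)$ be satisfied.

\noindent (i) For all distributions $\PP$ and $\QQ$, with $\MM=(\PP+\QQ)/2$,
\[
\MVD^2(\PP,\QQ)\geqslant\kappa(\MM)\,\max\Big\{\MMD^2(\PP,\QQ),\ \tfrac14\MMD^2_{K^2}(\PP,\QQ)\Big\}.
\]
(ii) For every $\PP$,
\[
4\,\sigma_3(\PP)^4\leqslant\frac{2\,t_2(\PP)\,t_3(\PP)}{t_1(\PP)}\leqslant\kappa(\PP)\leqslant 21\,\sigma_3(\PP)^{1/3},
\]
and \eqref{main} holds for every $\QQ$.

\noindent (iii) Under $(\mathscr{A}_2)$, as $\QQ\neq\PP$ converges weakly to $\PP$,
\[
\liminf\frac{\MVD^2(\PP,\QQ)}{\MMD^2(\PP,\QQ)}=\kappa(\PP),\qquad
\limsup\frac{\MVD^2(\PP,\QQ)}{\MMD^2_{G_{\gamma'}}(\PP,\QQ)}=+\infty\ \textrm{ for all }\gamma'>0.
\]
\end{thm}

\begin{remark}\label{ident}
The theorem identifies all the pairs that the MVD confuses. If $V_\PP=V_\QQ$ and $\PP\neq\QQ$, then $\MM$ is carried by two points $x$ and $y$. For $\PP=p\delta_x+(1-p)\delta_y$ one has $V_\PP=p(1-p)(\phi_x-\phi_y)^{\otimes2}$, so that $\QQ=(1-p)\delta_x+p\delta_y$.
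\end{remark}

\begin{remark}
The number three has a geometric origin. The proof amounts to showing that $V_\PP$ controls the second exterior power of $S_\PP$. This power determines a symmetric matrix of rank at least three up to sign, which is the algebraic fact behind the Beez-Killing rigidity theorem for hypersurfaces (see \cite{kobayashi69}, Chapter VII). The lower bound in (ii) is a quantitative and dimension-free form of this fact.
\end{remark}

\noindent The mean and the covariance are the first two of the kernelized cumulants of \cite{bonnier23},
\[
\mathcal{K}_r(\PP)=\sum_{\varpi}(-1)^{\vert\varpi\vert-1}(\vert\varpi\vert-1)!\,\bigotimes_{B\in\varpi}\int\phi_x^{\otimes B}\,d\PP(x)\in\mathcal{H}^{\otimes r}.
\]
Here $\varpi$ runs over the partitions of $\{1,\cdots,r\}$, $\vert\varpi\vert$ is the number of blocks, and $\phi_x^{\otimes B}$ has a factor $\phi_x$ at each position in $B$. A single cumulant controls all those of lower degree:

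\begin{thm}\label{cum}
For $r\geqslant2$ and $\varepsilon>0$ there is a constant $C$, depending only on $r$ and $\varepsilon$, such that, if $(\mathscr{A}_1)$ holds and $\sigma_{r+1}(\PP)\geqslant\varepsilon$, then for every $\QQ$ and every $s\in\{1,\cdots,r\}$,
\[
\MMD_{K^s}(\PP,\QQ)+\Vert\mathcal{K}_s(\PP)-\mathcal{K}_s(\QQ)\Vert\leqslant C\,\Vert\mathcal{K}_r(\PP)-\mathcal{K}_r(\QQ)\Vert.
\]
\end{thm}

\noindent The linear structure of $\mathcal{X}$ is used only under $(\mathscr{A}_2)$. The other results of the paper hold, with the same proofs, on any Polish space.

\section{Testing for homogeneity}
In this section, we compare the sample sizes required by the two tests, first against arbitrary alternatives and then against local ones.

\subsection{Test statistics}
We observe $k$ independent i.i.d. samples $\{X_1^{(j)},\cdots,X_{n_j}^{(j)}\}$ from $\PP_j$, $j=1,\cdots,k$, of total size $n$, and we assume:

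\bigskip

\noindent $(\mathscr{A}_3)$ : $n_j=\pi_jn$, where $\pi=(\pi_1,\cdots,\pi_k)$ is a fixed vector of positive rational numbers with sum $1$, and $n$ runs over the positive multiples of their least common denominator $n_0$.

\bigskip

\noindent For vectors $a_1,\cdots,a_k$ of a Hilbert space, put
\[
\Gamma(a_1,\cdots,a_k)=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\,\Vert a_j-a_\ell\Vert^2.
\]
Let $m_j=m_{\PP_j}$ and $V_j=V_{\PP_j}$, and let $\widehat{m}_j$ and $\widehat{V}_j$ be the same quantities for the empirical distribution of the $j$-th sample. The MMVD $v$, the GMMD $d$ and the test statistics are given by
\begin{align*}
v^2&=\Gamma(V_1,\cdots,V_k),& \widehat{T}_n&=\Gamma(\widehat{V}_1,\cdots,\widehat{V}_k),\\
d^2&=\Gamma(m_1,\cdots,m_k),& \widehat{D}_n&=\Gamma(\widehat{m}_1,\cdots,\widehat{m}_k).
\end{align*}
As in the simulations of \cite{balogoun24}, calibration is by permutation. Let $\widehat{T}_n^\tau$ be the statistic computed after applying a permutation $\tau$ to the pooled sample. The MMVD test rejects $\mathscr{H}_0$ if the proportion of permutations with $\widehat{T}_n^\tau\geqslant\widehat{T}_n$ is at most $\alpha$. The GMMD test is defined in the same way from $\widehat{D}_n$. Both have level $\alpha$.

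For $0<\alpha<\beta<1$ and an alternative $\mathbf{P}=(\PP_1,\cdots,\PP_k)$, let $N_V$ be the smallest sample size from which on the power of the MMVD test is always at least $\beta$, with $N_V=+\infty$ if there is none. Let $N_M$ be the corresponding size for the GMMD test.

\subsection{Relative efficiency under $\mathscr{H}_1$}

\begin{thm}\label{global}
Let $0<\alpha<\beta<1$ and $\varepsilon>0$. There is a constant $C$, depending only on $\alpha$, $\beta$, $\pi$ and $\varepsilon$, such that, under $(\mathscr{A}_1)$ and $(\mathscr{A}_3)$, every alternative with $\max_j\sigma_3(\PP_j)\geqslant\varepsilon$ satisfies
\[
N_V\leqslant C\,N_M<+\infty.
\]
\end{thm}

\begin{remark}
The constant $C$ does not depend on the space, the kernel or the form of the alternative, but our proof does not give its value. The theorem implies that the MMVD test is consistent whenever one population has at least three support points. Some such condition is needed: if the $\PP_j$ are distinct Dirac masses, then $\widehat{T}_n=0$ and the test never rejects.
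\end{remark}

\noindent For local alternatives the best constant can be found. We write $\mathbf{P}\rightarrow\PP$ when $\mathbf{P}$ satisfies $\mathscr{H}_1$ and each $\PP_j$ converges weakly to $\PP$. Let $\lambda$ be the largest eigenvalue of $V_\PP$, and $\widetilde{\lambda}$ that of the covariance operator of $(\phi_X-m_\PP)^{\otimes2}$, where $X\sim\PP$. These are the leading weights in the limiting null distributions of \cite{balogoun18} and \cite{balogoun24}. As is customary for statistics with non-normal limits (see \cite{wieand76}), we let the level tend to zero.

\begin{thm}\label{local}
Let $(\mathscr{A}_1)$ and $(\mathscr{A}_3)$ be satisfied, let $\beta\in]0,1[$, and let $\PP$ have at least three support points.

\noindent (i) The following limit exists and satisfies
\begin{equation}\label{eff}
\lim_{\alpha\rightarrow0}\ \liminf_{\mathbf{P}\rightarrow\PP}\ \frac{N_M}{N_V}\ \geqslant\ \frac{\lambda\,\kappa(\PP)}{\widetilde{\lambda}}>0.
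\end{equation}
(ii) Under $(\mathscr{A}_2)$, the limit in \eqref{eff} is equal to $\lambda\kappa(\PP)/\widetilde{\lambda}$ and, for every $\alpha\in]0,\beta[$,
\[
\limsup_{\mathbf{P}\rightarrow\PP}\ \frac{N_M}{N_V}=+\infty.
\]
This last property remains true if the GMMD test uses any other Gaussian kernel $G_{\gamma'}$.
\end{thm}

\begin{remark}
Under $(\mathscr{A}_2)$, no retuning of the bandwidth gives the mean test a positive efficiency bound relative to the variance test. On the other hand, the bound in \eqref{eff} depends on $\PP$ and may be small, so the theorem does not say that the variance test is uniformly more powerful.
\end{remark}

\begin{remark}
The statistic of \cite{balogoun18} is the unbiased version of $\widehat{D}_n$, obtained for $n_j\geqslant 2$ by subtracting $\sum_j(1+(k-2)\pi_j)(1-\Vert\widehat{m}_j\Vert^2)/(n_j-1)$. Multiplied by $n$, this correction is bounded and, along the sequences used in Section 7, it converges in probability to the same constant for the original and for the permuted samples. So Theorems \ref{global} and \ref{local} also hold for that statistic.
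\end{remark}

\subsection{Computational aspects}
The condition of Theorem \ref{global} can be checked on the data. If $\widehat{\PP}_j$ is the empirical distribution of the $j$-th sample, the nonzero $\sigma_i(\widehat{\PP}_j)$ are the nonzero eigenvalues of the matrix with entries $n_j^{-1}K(X_a^{(j)},X_b^{(j)})^{1/2}$. By Weyl's inequality, $\vert\sigma_i(\widehat{\PP}_j)-\sigma_i(\PP_j)\vert\leqslant\Vert\widehat{m}_j-m_j\Vert$, so the mean squared error is at most $1/n_j$ in any dimension.

\section{Examples}
In this section, we show that the exponent in \eqref{main} is optimal, that centring is needed, and that a characteristic kernel is not enough.

\bigskip

\noindent\textbf{Example 1 : the exponent.} Let $K=G_\gamma$ on an infinite-dimensional space, and $\PP=(1-2\varepsilon)\delta_x+\varepsilon\delta_y+\varepsilon\delta_z$ with $\varepsilon\leqslant1/3$. As the three points move apart, $\psi_x,\psi_y,\psi_z$ become orthonormal and $\sigma_3(\PP)\rightarrow\varepsilon$. Taking $h$ proportional to $(1-2\varepsilon)\phi_x-\varepsilon\phi_y-\varepsilon\phi_z$ gives $\kappa(\PP)\leqslant8\varepsilon^4/t_1+o(1)\leqslant24\varepsilon^4+o(1)$, so the bound $2t_2t_3/t_1$ is attained within a factor $2$. Fully supported distributions are weakly dense, and $\kappa$ and $\sigma_3$ are weakly continuous (see Section 5). By Theorem \ref{ineq}(iii), the exponent $2$ in \eqref{main} cannot be lowered.

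\bigskip

\noindent\textbf{Example 2 : centring.} Under $(\mathscr{A}_2)$, Lemma \ref{dense} below gives distributions $\QQ=(1+tf)\PP$ for which $\Vert W_\PP-W_\QQ\Vert/\Vert m_\PP-m_\QQ\Vert$ is arbitrarily small. So the uncentred operators satisfy no inequality like \eqref{main}.

\bigskip

\noindent\textbf{Example 3 : the kernel.} On the circle, let $K(x,y)=\sum_{u\in\mathbb{Z}}w_ue^{iu(x-y)}$, where $w_u=2^{-\vert u\vert}+\vert u\vert^{-1/2}$ if $\vert u\vert\in\{4,4^2,4^3,\cdots\}$ and $w_u=2^{-\vert u\vert}$ otherwise. This kernel is continuous, and it is characteristic since all $w_u$ are positive. Let $\PP$ be uniform and $\QQ=(1+t\cos(px))\PP$ with $p=4^a$. Expanding in Fourier series,
\[
\lim_{t\rightarrow0}\frac{\MVD^2(\PP,\QQ)}{\MMD^2(\PP,\QQ)}=\frac{1}{w_p}\sum_{u\neq0,p}w_uw_{p-u}.
\]
The number $p$ is not of the form $\pm4^b\pm4^c$, and it is at distance at least $3p/4$ from all the other numbers $\pm4^b$. Hence the sum is $O(2^{-p/2})$, and the ratio tends to $0$ as $a\rightarrow+\infty$.

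\section{Proof of Theorem \ref{ineq}}
For self-adjoint Hilbert-Schmidt operators $H$ and $S$, put
\[
\Theta_S(H)=\Vert H\Vert^2\Vert S\Vert^2+\langle H,S\rangle^2-2\Vert HS\Vert^2,
\]
so that $\kappa(\PP)=2\inf_{\Vert h\Vert=1}\Theta_{S_\PP}([h])$. Since $\Vert S_\PP\Vert\leqslant1$, we have $\kappa(\PP)\leqslant4$ and $\vert\kappa(\PP)-\kappa(\QQ)\vert\leqslant16\,\MMD(\PP,\QQ)$. Weak convergence implies convergence in norm of the integrals of bounded continuous Hilbert-valued maps, by Skorokhod's representation. So $\kappa$ is weakly continuous, and so are the $\sigma_i$ by Weyl's inequality. Let $\mathcal{D}$ be the closed span of the tensors $\phi_x\otimes\phi_x$, and $\Pi$ the orthogonal projector onto $\mathcal{D}$.

\bigskip

\noindent\textbf{First step:} We show that, for $h,m\in\mathcal{H}$ and $F=h\otimes m+m\otimes h$,
\begin{equation}\label{dist}
\Vert F-\Pi F\Vert^2\geqslant2\,\Theta_{[m]}([h]),\quad\textrm{with equality if }K=G_\gamma.
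\end{equation}
The spaces $\mathcal{H}$ and $\mathcal{L}$ embed isometrically in the RKHSs of $G_1$ and $G_{1/2}$ on $\mathcal{E}$, compatibly with $h\mapsto[h]$. This embedding can only enlarge $\mathcal{D}$, and it changes nothing when $\Psi(x)=\sqrt{\gamma}\,x$. So it suffices to prove equality when $\mathcal{X}=\mathcal{E}$ and $K=G_1$.

Let $w=(x+y)/2$. The parallelogram law gives $K(x,z)K(y,z)=L(x,y)K(w,z)^2$ for all $z$, which means that
\[
\Pi(\phi_x\otimes\phi_y)=L(x,y)\,\phi_w\otimes\phi_w.
\]
With $w'=(x'+y')/2$, Euler's quadrilateral identity reads
\begin{multline*}
\Vert x-y\Vert^2+\Vert x'-y'\Vert^2+4\Vert w-w'\Vert^2\\
=\Vert x-x'\Vert^2+\Vert x'-y\Vert^2+\Vert y-y'\Vert^2+\Vert y'-x\Vert^2.
\end{multline*}
Therefore
\begin{align*}
\langle\Pi(\phi_x\otimes\phi_y),\Pi(\phi_{x'}\otimes\phi_{y'})\rangle
&=L(x,x')L(x',y)L(y,y')L(y',x)\\
&=\tr\big([\phi_x][\phi_{x'}][\phi_y][\phi_{y'}]\big).
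\end{align*}
By multilinearity and continuity, $\Vert\Pi(h\otimes m)\Vert^2=\tr([h]^2[m]^2)=\Vert[h][m]\Vert^2$. Since $\Pi F=2\Pi(h\otimes m)$ and $\Vert F\Vert^2=2\Vert h\Vert^2\Vert m\Vert^2+2\langle h,m\rangle^2$, we obtain \eqref{dist}.

\bigskip

\noindent\textbf{Second step:} We prove (i). With $h=m_\PP-m_\QQ$, $m=m_\MM$ and $W=W_\PP-W_\QQ\in\mathcal{D}$, we have exactly $V_\PP-V_\QQ=W-F$. Hence
\[
\MVD^2(\PP,\QQ)\geqslant\Vert F-\Pi F\Vert^2\geqslant\kappa(\MM)\Vert h\Vert^2.
\]
Since $\Vert F\Vert\leqslant2\Vert h\Vert$, this also gives $\Vert\Pi F\Vert^2\leqslant(1-c)\Vert F\Vert^2$ with $c=\kappa(\MM)/4$; here $c\geqslant0$ by the next step. Thus
\[
\Vert W-F\Vert^2\geqslant\Vert W\Vert^2-2\sqrt{1-c}\,\Vert W\Vert\Vert F\Vert+\Vert F\Vert^2\geqslant c\,\Vert W\Vert^2.
\]

\bigskip

\noindent\textbf{Third step:} We prove the lower bounds in (ii). Write $S=S_\PP$, $s_i=\sigma_i^2$ and $\theta=t_2t_3/t_1\leqslant t_3$. We show that $\Theta_S(H)\geqslant\theta\Vert H\Vert^2$ for every self-adjoint $H$. In an orthonormal basis $(e_i)$ of eigenvectors of $S$,
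\begin{equation}\label{coord}
\Theta_S(H)=\sum_{i\neq j}(t_1-s_i-s_j)H_{ij}^2+\sum_i(t_1-2s_i)H_{ii}^2+z^2,\quad z=\sum_i\sigma_iH_{ii}.
\end{equation}
The coefficients of the first sum are at least $t_3$. Putting $b_i=t_1-2s_i-\theta$, it remains to prove that $\sum_ib_iH_{ii}^2+z^2\geqslant0$. For $i\geqslant2$ we have $b_i\geqslant b_2\geqslant s_1-s_2\geqslant0$. So we may suppose that $b_1<0$, which forces $s_1>s_2$ and $b_2>0$. The Cauchy-Schwarz inequality, applied to $\sigma_1H_{11}=z-\sum_{i\geqslant2}\sigma_iH_{ii}$, yields
\[
s_1H_{11}^2\leqslant\Big(1+\frac{t_2}{b_2}\Big)\Big(z^2+\sum_{i\geqslant2}b_iH_{ii}^2\Big).
\]
Now $-b_1=s_1-t_2+\theta$, so that $-b_1t_1=s_1^2-s_2t_2\leqslant s_1^2-s_2^2\leqslant(s_1+s_2)b_2$. Hence
\[
-b_1\Big(1+\frac{t_2}{b_2}\Big)\leqslant s_1-t_2+\theta+\frac{t_2(s_1+s_2)}{t_1}=s_1.
\]
The last two displays give $-b_1H_{11}^2\leqslant z^2+\sum_{i\geqslant2}b_iH_{ii}^2$, as required. So $\kappa\geqslant2\theta$, and $2\theta\geqslant4\sigma_3^4$ because $t_1\leqslant1$, $t_2\geqslant2\sigma_3^2$ and $t_3\geqslant\sigma_3^2$. Finally, $S_\MM\geqslant S_\PP/2$ implies $\sigma_3(\MM)\geqslant\sigma_3(\PP)/2$. Thus $\kappa(\MM)\geqslant\sigma_3(\PP)^4/4$, and \eqref{main} follows from (i).

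\bigskip

\noindent\textbf{Fourth step:} We prove the upper bound in (ii). Since $\Theta_S(S)\leqslant2(t_1^2-s_1^2)\leqslant4t_1t_2$, we have $\kappa\leqslant8t_2\leqslant8\sigma_2$, and we may suppose that $\sigma_2>0$. The functions $u_i(x)=\sigma_i^{-1/2}\langle\psi_x,e_i\rangle$, for $\sigma_i>0$, are orthonormal in $L^2(\PP)$. As $\vert u_1^2-u_2^2\vert+\vert2u_1u_2\vert\geqslant u_1^2+u_2^2$, one of the functions $u_1^2-u_2^2$ and $2u_1u_2$ has $L^1(\PP)$ norm at least $1$. Let $f_0$ be its sign, and put
\[
f=f_0-\tfrac12\int f_0\,(u_1^2+u_2^2)\,d\PP,\qquad c_{ij}=\int fu_iu_j\,d\PP,\qquad H=[m_{f\PP}].
\]
Then $\vert f\vert\leqslant2$, $H_{ij}=\sqrt{\sigma_i\sigma_j}\,c_{ij}$, $c_{11}+c_{22}=0$ and $\max(c_{11},c_{12})\geqslant1/2$. Let $H_0$ be the compression of $H$ to the span of $e_1$ and $e_2$. We have $\Vert H_0\Vert^2\geqslant\sigma_2^2/2$ and, by \eqref{coord},
\[
\Theta_S(H_0)=t_3\Vert H_0\Vert^2+(\sigma_2H_{11}+\sigma_1H_{22})^2=t_3\Vert H_0\Vert^2\leqslant\sigma_3\Vert H\Vert^2.
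\]
Bessel's inequality gives $\sum_jc_{ij}^2\leqslant4$, whence $\Vert H-H_0\Vert^2\leqslant2\sum_i\sum_{j\geqslant3}\sigma_i\sigma_jc_{ij}^2\leqslant8\sigma_3$. The quadratic form $\Theta_S$ lies between $0$ and $2\Vert\cdot\Vert^2$, so $\Theta_S(H)\leqslant2\sigma_3\Vert H\Vert^2+32\sigma_3$ and $\kappa\leqslant132\,\sigma_3/\sigma_2^2$. Multiplying by $\kappa^2\leqslant64\sigma_2^2$, we get $\kappa^3\leqslant8448\,\sigma_3\leqslant21^3\sigma_3$.

\bigskip

\noindent\textbf{Fifth step:} We prove (iii). In infinite dimension, the embeddings for different bandwidths can be perturbed independently of each other:

\begin{lem}\label{dense}
Let $(\mathscr{A}_2)$ be satisfied, let $\gamma_1,\cdots,\gamma_r>0$ be distinct, and let $\mathcal{H}_i$ be the RKHS of $G_{\gamma_i}$. The vectors $\big(\int G_{\gamma_i}(x,\cdot)f(x)\,d\PP(x)\big)_{i\leqslant r}$, with $f$ bounded and $\int f\,d\PP=0$, are dense in $\mathcal{H}_1\oplus\cdots\oplus\mathcal{H}_r$.
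\end{lem}

\noindent\textit{Proof.} If $(g_1,\cdots,g_r)$ is orthogonal to these vectors, the continuous function $\sum_ig_i$ is equal to a constant $c$ on the support of $\PP$. Let $x$ be interior to this support, and let $(\epsilon_\nu)$ be an orthonormal sequence in $\mathcal{X}$. The unit vectors $G_{\gamma_i}(x+t\epsilon_\nu,\cdot)$ converge pointwise, hence weakly, to $e^{-\gamma_it^2}G_{\gamma_i}(x,\cdot)$. Thus $\sum_ie^{-\gamma_it^2}g_i(x)=c$ for all small $t$, and this forces $g_i(x)=0$ for every $i$. So $g_i$ vanishes on a ball. Its restriction to any line belongs to a Gaussian RKHS on $\mathbb{R}$ and is therefore analytic. Hence $g_i=0$. \hfill$\square$

\bigskip

\noindent By (i) and the continuity of $\kappa$, the lower limit in (iii) is at least $\kappa(\PP)$. For $f$ as in the lemma and $t$ small, $\QQ_t=(1+tf)\PP$ is a distribution. With $h=m_{f\PP}$, $W=W_{f\PP}$ and $F=h\otimes m_\PP+m_\PP\otimes h$,
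\[
m_{\QQ_t}-m_\PP=th,\qquad V_{\QQ_t}-V_\PP=t(W-F)-t^2h\otimes h.
\]
So the first ratio in (iii) tends to $\Vert W-F\Vert^2/\Vert h\Vert^2$ as $t\rightarrow0$. The map $\phi_x\otimes\phi_x\mapsto G_{2\gamma}(x,\cdot)$ identifies $\mathcal{D}$ with the RKHS of $G_{2\gamma}$. By Lemma \ref{dense}, the pairs $(h,W)$ are therefore dense in $\mathcal{H}\oplus\mathcal{D}$. By the equality case of \eqref{dist}, the infimum of the limiting ratio is $\kappa(\PP)$.

For the upper limit, apply the lemma to the distinct numbers among $\gamma$, $2\gamma$ and $\gamma'$. It provides functions $f$ such that the embedding of $f\PP$ for $G_{\gamma'}$ tends to $0$, while $(h,W)$ tends to $(0,W_\PP)$ if $\gamma'\neq2\gamma$, and to $(m_\PP,0)$ if $\gamma'=2\gamma$. In both cases $W-F$ has a nonzero limit. This completes the proof.

\section{Proof of Theorem \ref{cum}}
Here $c$ and $C$ denote positive constants depending only on $r$ and $\varepsilon$. For operators $A_1,\cdots,A_p$ on $\mathcal{L}$, let $A_1\wedge\cdots\wedge A_p$ be the compression of $A_1\otimes\cdots\otimes A_p$ to the antisymmetric tensors. It is symmetric in its arguments, and the entries of $A^{\wedge p}$ are the $p\times p$ minors of $A$. Let $S$ and $S'$ be nonnegative operators with trace at most $1$, such that the $(r+1)$-th eigenvalue of $S$ is at least $\varepsilon$.

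\bigskip

\noindent\textbf{First step:} We show that, for $1\leqslant p\leqslant r$ and $H$ self-adjoint,
\begin{equation}\label{lin}
\Vert H\wedge S^{\wedge(p-1)}\Vert\geqslant c\,\Vert H\Vert.
\end{equation}
We work in an eigenbasis of $S$, with eigenvalues $\sigma_i$. The operator $E=p\,H\wedge S^{\wedge(p-1)}$ is the derivative of $(S+tH)^{\wedge p}$ at $t=0$. For $i\neq j$, choose $I\subset\{1,\cdots,p+1\}\setminus\{i,j\}$ with $p-1$ elements. The entry of $E$ at $(I\cup\{i\},I\cup\{j\})$ is $\pm H_{ij}\prod_{a\in I}\sigma_a$, and different pairs $(i,j)$ give different entries. Hence $\sum_{i\neq j}H_{ij}^2\leqslant C\Vert E\Vert^2$. The diagonal entries are
\[
E_{JJ}=\sum_{i\in J}H_{ii}\prod_{a\in J\setminus\{i\}}\sigma_a.
\]
The sets $J\subset\{1,\cdots,p+1\}$ control the sums of any $p$ of the numbers $H_{ii}/\sigma_i$, $i\leqslant p+1$, so that $\vert H_{ii}\vert\leqslant C\Vert E\Vert$ for these $i$. For every other $i$, the set $J=\{1,\cdots,p-1,i\}$ gives $\vert H_{ii}\vert\leqslant C(\vert E_{JJ}\vert+\sigma_i\Vert E\Vert)$. Summing the squares yields \eqref{lin}.

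\bigskip

\noindent\textbf{Second step:} We show that
\begin{equation}\label{nonlin}
\Vert S'^{\wedge r}-S^{\wedge r}\Vert\geqslant c\,\Vert S'-S\Vert.
\end{equation}
By \eqref{lin}, the left-hand side is at least $c\Vert S'-S\Vert-C\Vert S'-S\Vert^2$. So it suffices to exclude a sequence of pairs for which it tends to $0$ while $\Vert S'-S\Vert$ stays away from $0$. For each pair, choose coordinates in $\ell^2$ such that, for every $q$, the first $q$ eigenvectors of $S$ and of $S'$ involve only the first $2q$ coordinates. The $i$-th eigenvalues are at most $1/i$, so both operators are within $q^{-1/2}$ of operators acting on these coordinates. The sequence is thus relatively compact. A limit pair consists of nonnegative operators $S\neq S'$ with $S^{\wedge r}=S'^{\wedge r}$, where $S$ has rank at least $r+1$.

On a subspace of dimension $r+1$ on which the quadratic form of $S$ is positive definite, the compressions of $S$ and $S'$ have the same adjugate matrix. They have therefore the same determinant, and they are equal. Every $u$ with $\langle Su,u\rangle>0$ lies in such a subspace, and these vectors are dense. So $S=S'$, a contradiction.

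\bigskip

\noindent\textbf{Third step:} Put $\delta=\Vert\mathcal{K}_r(\QQ)-\mathcal{K}_r(\PP)\Vert$ and $\Delta_s=\int\phi_x^{\otimes s}\,d(\QQ-\PP)(x)$, so that $\Vert\Delta_s\Vert=\MMD_{K^s}(\PP,\QQ)$. We show by induction on $s\leqslant r$ that $\Vert\Delta_s\Vert\leqslant C\delta$.

Let $p=r-s+1$. The map $h_1\otimes\cdots\otimes h_p\mapsto[h_1]\wedge\cdots\wedge[h_p]$ extends to a contraction on $\mathcal{H}^{\otimes p}$, which annihilates $\phi_{x_1}\otimes\cdots\otimes\phi_{x_p}$ whenever two of the points coincide. Apply it to the first $p$ factors of $\mathcal{K}_r(\QQ)-\mathcal{K}_r(\PP)$. Only the partitions that put $1,\cdots,p$ in different blocks remain.

If $s=1$, only the partition into singletons remains. Then $\Vert S_\QQ^{\wedge r}-S_\PP^{\wedge r}\Vert\leqslant\delta$, and \eqref{nonlin} gives $\Vert\Delta_1\Vert\leqslant C\delta$. If $s\geqslant2$, the remaining partitions have blocks of size at most $s$. Exactly $p$ of them have a block of size $s$, namely a block $\{i,p+1,\cdots,r\}$ with $i\leqslant p$, the other blocks being singletons. All the moment tensors have norm at most $1$, so the image is
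\[
(-1)^{p-1}p!\,(\Lambda\otimes\mathrm{Id})\Delta_s,\quad\textrm{ where }\Lambda h=[h]\wedge S_\PP^{\wedge(p-1)},
\]
up to a term of norm at most $C\sum_{s'<s}\Vert\Delta_{s'}\Vert\leqslant C\delta$. By \eqref{lin}, $\Lambda$ is bounded below by $c$, and so is $\Lambda\otimes\mathrm{Id}$. Hence $\Vert\Delta_s\Vert\leqslant C\delta$. The theorem follows, since $\Vert\mathcal{K}_s(\QQ)-\mathcal{K}_s(\PP)\Vert\leqslant C\sum_{s'\leqslant s}\Vert\Delta_{s'}\Vert$.

\section{Proofs of Theorems \ref{global} and \ref{local}}
We use repeatedly that $\Gamma^{1/2}$ is a seminorm, unchanged by a common translation of its arguments. Random permutations are uniform and independent of the data. We denote by $\widehat{p}_n(x)$ the proportion of permutations with $n\widehat{T}_n^\tau\geqslant x$, so that the MMVD test rejects when $\widehat{p}_n(n\widehat{T}_n)\leqslant\alpha$.

\bigskip

\noindent\textbf{First step:} We bound the sample sizes from above, by a moment argument of the type used in \cite{kim22}. Let $g$ be a Hilbert-valued map with $\Vert g\Vert\leqslant1$, and let $\overline{\PP}=\sum_j\pi_j\PP_j$. The average of $g$ over the $j$-th sample estimates $\int g\,d\PP_j$ with mean squared error at most $1/n_j$. Its average over the $j$-th randomly permuted sample estimates $\int g\,d\overline{\PP}$ with the same bound, because the inner product of two distinct centred terms has nonpositive expectation.

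Taking $g(x)=\phi_x$ and $g(x)=\phi_x\otimes\phi_x$, we see that $\EE\Vert\widehat{V}_j-V_j\Vert^2$ and $\EE\Vert\widehat{V}_j^\tau-V_{\overline{\PP}}\Vert^2$ are at most $9/n_j$. Since $\Gamma(a_1,\cdots,a_k)\leqslant2\sum_j(1+k\pi_j)\Vert a_j\Vert^2$, we get, with $c_\pi=18(k^2+\sum_j\pi_j^{-1})$,
\begin{equation}\label{mom}
\EE\Big(\sqrt{n\widehat{T}_n}-\sqrt{n}\,v\Big)^2\leqslant c_\pi,\qquad\EE\big(n\widehat{T}_n^\tau\big)\leqslant c_\pi.
\end{equation}
Let $x=2c_\pi/(\alpha(1-\beta))$. If $nv^2\geqslant4x$, Markov's inequality shows that each of the events $\{\widehat{p}_n(x)>\alpha\}$ and $\{n\widehat{T}_n<x\}$ has probability at most $(1-\beta)/2$, so the power is at least $\beta$. All this also holds for $\widehat{D}_n$ and $d$. As $v^2$ and $d^2$ are at most $2k$, we obtain, whenever they are positive,
\begin{equation}\label{upper}
N_V\,v^2\leqslant C_1\quad\textrm{ and }\quad N_M\,d^2\leqslant C_1,\qquad C_1=4x+2kn_0.
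\end{equation}

\bigskip

\noindent\textbf{Second step:} We prove a limit theorem in which the space and the distributions may vary. Let $A$ be the nonnegative $k\times k$ matrix with $y^TAy=\Gamma(y_1/\sqrt{\pi_1},\cdots,y_k/\sqrt{\pi_k})$, and let $(Y_p)_{p\geqslant1}$ be independent standard normal vectors in $\mathbb{R}^k$.

\begin{lem}\label{clt}
Consider a sequence of problems with $n\rightarrow+\infty$. In each of them, $\xi_1,\cdots,\xi_n$ are independent vectors of norm at most $4$ in a separable Hilbert space, divided into $k$ samples as in $(\mathscr{A}_3)$, and those of the $j$-th sample have mean $\mu_j$ and covariance operator $\Sigma_j$. Suppose that, for all $j$,
\[
\Vert\mu_j-\mu_1\Vert\rightarrow0,\qquad\Vert\Sigma_j-\Sigma_1\Vert\rightarrow0,\qquad\tr\,\Sigma_j\rightarrow\eta,
\]
and that, for all $p$, the $p$-th eigenvalue of $\Sigma_1$ converges to $\lambda_p$. Put $R^\tau=n\Gamma(\overline{\xi}_1^\tau,\cdots,\overline{\xi}_k^\tau)$, where the $\overline{\xi}_j^\tau$ are the permuted sample means. Then, for independent random permutations $\tau_1,\cdots,\tau_B$, the vector $(R^{\tau_1},\cdots,R^{\tau_B})$ converges in distribution to $B$ independent copies of
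\[
R=\sum_{p\geqslant1}\lambda_p\,Y_p^TAY_p+\Big(\eta-\sum_{p\geqslant1}\lambda_p\Big)\tr A.
\]
If moreover $n\Vert\mu_j-\mu_1\Vert^2\rightarrow0$ for all $j$, this remains true when $\tau_1$ is the identity.
\end{lem}

\noindent\textit{Proof.} Centring the $\xi_i$ changes $\sqrt{R^\tau}$ by a quantity whose second moment is $O(\max_j\Vert\mu_j-\mu_1\Vert^2)$ for a random permutation, as in the first step, and $O(n\max_j\Vert\mu_j-\mu_1\Vert^2)$ for the identity. So we may replace $\xi_i$ by $\zeta_i=\xi_i-\EE\xi_i$. If $I_j^\tau$ is the index set of the $j$-th permuted sample, then
\[
R^\tau=\sum_{j,\ell}A_{j\ell}\langle U_j^\tau,U_\ell^\tau\rangle,\qquad U_j^\tau=n_j^{-1/2}\sum_{i\in I_j^\tau}\zeta_i.
\]
For $b\neq b'$, the cardinality of $I_j^{\tau_b}\cap I_\ell^{\tau_{b'}}$ is hypergeometric, and its ratio to $n$ tends to $\pi_j\pi_\ell$ in probability. By conditioning, it suffices to treat deterministic permutations with this property.

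Fix $q$. By Lindeberg's theorem, the coordinates of the $U_j^{\tau_b}$ on the first $q$ eigenvectors of $\Sigma_1$ are jointly asymptotically normal. Coordinates on different eigenvectors are uncorrelated in the limit. On the $p$-th one, the limiting covariance of $U_j^{\tau_b}$ and $U_\ell^{\tau_{b'}}$ is $\lambda_p\delta_{j\ell}$ if $b=b'$, and $\lambda_p\sqrt{\pi_j\pi_\ell}$ otherwise. Since $A$ annihilates the vector $(\sqrt{\pi_j})_j$, the contributions of these coordinates to the $R^{\tau_b}$ converge to independent copies of $\sum_{p\leqslant q}\lambda_pY_p^TAY_p$.

The rest of $R^{\tau_b}$ is $\sum_{i,i'}a_{ii'}\langle\zeta_i',\zeta_{i'}'\rangle$, where $\zeta_i'$ is the projection of $\zeta_i$ on the other coordinates, $a_{ii'}=O(1/n)$ and $\sum_ia_{ii}=\tr A$. Its mean tends to $(\eta-\sum_{p\leqslant q}\lambda_p)\tr A$. Its variance is $O(1/n+\max_j\Vert\Sigma_j'\Vert^2)$, where $\Sigma_j'$ is the corresponding compression of $\Sigma_j$. The $p$-th eigenvalue of $\Sigma_1$ is at most $16/p$, so $\limsup\Vert\Sigma_j'\Vert^2\leqslant256/q$. Letting $q\rightarrow+\infty$ gives the result. \hfill$\square$

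\bigskip

\noindent If $\lambda_1>0$, then $R$ has a continuous distribution, and the lemma has two consequences.

(a) For each $x$, the proportion of permutations with $R^\tau\geqslant x$ converges in probability to $P(R\geqslant x)$. This is Hoeffding's argument \cite{hoeffding52}: the case $B=2$ gives the first two moments of this proportion. The same holds for a statistic equal to $R^\tau+o_P(1)$.

(b) If $n\Vert\mu_j-\mu_1\Vert^2\rightarrow0$ for all $j$, the power of the permutation test tends to $\alpha$. Indeed, the $B$-th moment of the $p$-value is the probability that $B$ permuted statistics are all at least the observed one. It tends to $1/(B+1)$, so the $p$-value is asymptotically uniform.

\bigskip

\noindent\textbf{Third step:} We prove Theorem \ref{global}. Under its assumptions $d>0$, and $v>0$ by \eqref{main}. In view of \eqref{upper}, it suffices to bound $N_Mv^2$ below by a positive constant depending only on $\alpha,\beta,\pi,\varepsilon$. Suppose instead that $N_Mv^2\rightarrow0$ along a sequence of spaces, kernels and alternatives. After extracting a subsequence and renumbering the populations, $\sigma_3(\PP_1)\geqslant\varepsilon$. Since $N_M\geqslant1$, we have $v\rightarrow0$. Let $n$ be the smallest multiple of $n_0$ that is at least $\max(N_M,1/v)$. Then $n\rightarrow+\infty$ and $nv^2\rightarrow0$, and the GMMD test has power at least $\beta$ at size $n$.

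We apply Lemma \ref{clt} to the vectors $\phi_{X_i^{(j)}}$. We have $n\Vert V_j-V_1\Vert^2\rightarrow0$, so \eqref{main} gives $n\Vert m_j-m_1\Vert^2\rightarrow0$. Along a further subsequence, the eigenvalues of $V_1$ converge, and the traces $\tr V_j=1-\Vert m_j\Vert^2$ have a common limit. Applying \eqref{main} with $\QQ=\delta_x$ and integrating with respect to $\PP_1$, we obtain
\[
\Vert V_1\Vert^2\geqslant\frac{\varepsilon^4}{4}\int\Vert\phi_x-m_1\Vert^2\,d\PP_1(x)=\frac{\varepsilon^4}{4}\,\tr V_1>0.
\]
So the largest eigenvalue of $V_1$ is at least $\varepsilon^4/4$, and $\lambda_1>0$. By (b), the power tends to $\alpha<\beta$, a contradiction.

\bigskip

\noindent\textbf{Fourth step:} We prove Theorem \ref{local}. Clearly $\lambda>0$. Also $\widetilde{\lambda}>0$, for otherwise $\phi_x-m_\PP$ would take at most two values on the support of $\PP$. Consider any sequence $\mathbf{P}\rightarrow\PP$. Then $v$ and $d$ tend to $0$ and are eventually positive.

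For any sample sizes $n\rightarrow+\infty$, weak convergence shows that the first part of Lemma \ref{clt} applies to the vectors $\phi_{X_i^{(j)}}$, with $\lambda_1=\lambda$, and to the vectors $(\phi_{X_i^{(j)}}-m_{\overline{\PP}})^{\otimes2}$, with $\lambda_1=\widetilde{\lambda}$. In the latter case $\widehat{V}_j^\tau=\overline{\xi}_j^\tau-(\widehat{m}_j^\tau-m_{\overline{\PP}})^{\otimes2}$, where the last term is $O_P(1/n)$. Hence $n\widehat{T}_n^\tau=R^\tau+o_P(1)$ and, by (a), $\widehat{p}_n(x)\rightarrow P(R\geqslant x)$ in probability. The law of $R$ depends only on $\PP$ and $\pi$.

For $\alpha<1/2$, choose $x_+$ and $x_-$ such that $P(R\geqslant x_+)=\alpha/2$ and $P(R\geqslant x_-)=2\alpha$. The variable $R$ is a weighted sum of independent $\chi_1^2$ variables, with summable weights of which the largest is $a\widetilde{\lambda}$, where $a$ is the largest eigenvalue of $A$. Keeping one term for a lower bound and using exponential moments for an upper bound, we get $\log P(R\geqslant x)\sim-x/(2a\widetilde{\lambda})$. Thus
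\[
x_\pm\sim2a\widetilde{\lambda}\log(1/\alpha)\quad\textrm{ as }\alpha\rightarrow0.
\]
Put $y=(2c_\pi/\min(\beta,1-\beta))^{1/2}$ and take $\alpha$ so small that $\sqrt{x_-}>y$. By \eqref{mom}, for every choice of sizes with $\sqrt{n}\,v\geqslant\sqrt{x_+}+y$, the lower limit of the power is at least $1-c_\pi/y^2>\beta$. For the largest size with $\sqrt{n}\,v\leqslant\sqrt{x_-}-y$, its upper limit is at most $c_\pi/y^2<\beta$. Therefore
\[
(\sqrt{x_-}-y)^2\leqslant\liminf_{\mathbf{P}\rightarrow\PP}N_Vv^2\leqslant\limsup_{\mathbf{P}\rightarrow\PP}N_Vv^2\leqslant(\sqrt{x_+}+y)^2,
\]
and both bounds are equivalent to $2a\widetilde{\lambda}\log(1/\alpha)$. The same argument gives, for $N_Md^2$, bounds equivalent to $2a\lambda\log(1/\alpha)$. Consequently,
\[
\lim_{\alpha\rightarrow0}\ \liminf_{\mathbf{P}\rightarrow\PP}\frac{N_M}{N_V}=\frac{\lambda}{\widetilde{\lambda}}\ \liminf_{\mathbf{P}\rightarrow\PP}\frac{v^2}{d^2}.
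\]
The last lower limit is at least $\kappa(\PP)>0$, by Theorem \ref{ineq}(i) applied to each pair $(\PP_j,\PP_\ell)$ and by the continuity of $\kappa$. This proves (i). For $\mathbf{P}=(\QQ,\PP,\cdots,\PP)$ one has $v^2/d^2=\MVD^2(\PP,\QQ)/\MMD^2(\PP,\QQ)$, so Theorem \ref{ineq}(iii) gives equality under $(\mathscr{A}_2)$.

Finally, fix $\alpha<\beta$ and let $N_M$ and $d$ refer to the kernel $G_{\gamma'}$. Then $\liminf_{\mathbf{P}\rightarrow\PP}N_Md^2>0$. Otherwise we could choose, as in the third step, sizes $n\geqslant N_M$ with $n\rightarrow+\infty$ and $nd^2\rightarrow0$, and (b) would give a limiting power $\alpha<\beta$. Together with \eqref{upper}, this shows that $N_M/N_V\geqslant c\,v^2/d^2$ near $\PP$, for some $c>0$. By Theorem \ref{ineq}(iii), the upper limit of $v^2/d^2$ is infinite, and the proof is complete.

\end{document}
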